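# A SHORT PROOF OF THE EXCESS-RISK FORMULA FOR DISTRIBUTED ONLINE LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Towfic, Chen, and Sayed states that, for strongly convex risks, each of $N$ learners running the diffusion strategy can attain the $O(1/Ni)$ excess-risk of centralized processing after $i$ iterations. We give a short, self-contained proof that yields the exact leading constant, for every primitive left-stochastic combination matrix and over the theorem's whole range of step-sizes. One inequality for the squared distance to a ball controls both the mean-square-error and the linearization error. One telescoping sum then gives the constant. The proof needs no fourth moments, no Lipschitz Hessian, no Jordan decomposition, and no bound on the disagreement between nodes. We also quantify the approximation in the original statement and make explicit a continuity condition on the noise, without which that statement fails.

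***Index Terms***— diffusion adaptation, excess-risk, stochastic approximation, Perron vector, linear speedup.

## 1. INTRODUCTION

Consider a connected network of $N$ learners, in which learner $k$ observes a sample $x_{k,i}$ at each time $i\ge1$. All samples follow one unknown distribution $\mathcal X$. Given a loss $Q$, the learners seek the minimizer $w^o\in\mathbb R^M$ of

$$J(w)\triangleq\mathbb E_{\mathcal X}\,Q(w,x_{k,i})\qquad\text{[risk function]}\tag{1}$$

The estimate $w_{k,i}$ held by learner $k$ is judged by

$$\mathrm{ER}_k(i)\triangleq\mathbb E\{J(w_{k,i})-J(w^o)\}\qquad\text{[excess-risk]}\tag{2}$$

For strongly convex $J$, a learner that runs stochastic gradient descent alone, with suitable step-sizes $\mu/i$, has excess-risk of order $1/i$. A central processor that averages $N$ gradients per step does $N$ times better. The main theorem of Towfic, Chen, and Sayed [1, Thm. 2] says that exchanges between neighbors suffice for the same gain. For the diffusion strategy, with a combination matrix $A$ whose Perron vector is $r$, it reads

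$$\mathrm{ER}_k(i)\approx\frac{\mu\,\mathsf{Tr}(R_v)}{4i}\,\|r\|^2\qquad\text{[large }i\text{]}\tag{3}$$

where $R_v$ is the covariance of the gradient noise at $w^o$. The best value, $\|r\|^2=1/N$, is attained by doubly-stochastic matrices.

Our aim is a simple proof of this theorem in its sharp form, namely the evaluation of $\lim_i i\,\mathrm{ER}_k(i)$. The limit, which the same authors found later [2, Thm. 2], differs from the constant in (3) by a factor that is independent of the network and close to one for large $\mu$. Section 5 shows that this factor cannot be omitted.

The derivation in [1] linearizes the recursion, freezes the step-size, and inverts an $M^2N^2\times M^2N^2$ matrix through the Jordan form of $A$. It does not bound the errors of these approximations. The analysis in [2] is the closest to ours, and is the only proof of the limit that we know. It assumes a locally Lipschitz Hessian and fourth moments of the noise. It uses a separate fourth-order convergence rate, the Jordan form, and Gamma-function estimates. That paper also allows node-dependent risks and states its step-size condition through the Hessian at $w^o$; we keep the setting of [1].

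Other analyses reach different conclusions. The arguments in [3, 4] couple a recursion for the network average with one for the disagreement, and give upper bounds rather than the limit. The central limit theorems of [5, 6] give convergence in distribution, which does not by itself determine (2). The expansions in [7] concern constant step-sizes and symmetric $A$.

Our simplification is to run the basic mean-square argument of [1, Thm. 1] with $(\|z\|-\delta)_+^2$ in place of $\|z\|^2$. The choice $\delta=0$ gives the usual rate. The choice $\delta>0$ justifies the linearization, so that no second moment-analysis of higher order is required. The only further fact needed about the network is that $A^n$ converges. The separate devices are classical: truncated squares belong to the convergence theory that began with Dvoretzky [8], and recursions with factors $1-\gamma/i$ go back to Chung [9]. Variance relations for diffusion appear in [1, 2], and the variance of noise mixed by powers of $A$ is studied in [10].

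## 2. DISTRIBUTED FORMULATION AND ASSUMPTIONS

Let $A=[a_{\ell k}]$ be left-stochastic, meaning that $a_{\ell k}\ge0$ and $\sum_\ell a_{\ell k}=1$. The weight $a_{\ell k}$ vanishes unless $\ell$ belongs to the neighborhood of $k$.

**Algorithm 1 (Diffusion strategy of [1]).** From given vectors $w_{k,0}$, and with $\mu_i=\mu/i$, node $k$ computes

$$w_{k,i}=\sum_{\ell=1}^Na_{\ell k}\Big[w_{\ell,i-1}-\mu_i\big(\nabla J(w_{\ell,i-1})+v_{\ell,i}\big)\Big]\tag{4}$$

Here $v_{k,i}(z)$ denotes the error in the gradient approximation of node $k$ at the point $w^o-z$. We write $\tilde w_{k,i}\triangleq w^o-w_{k,i}$ and abbreviate $v_{k,i}\triangleq v_{k,i}(\tilde w_{k,i-1})$. The history of all estimates up to time $i$ is denoted by $\mathcal H_i$.

**Assumption 1.** *The risk is twice differentiable, and $\lambda_{\min}I\le\nabla^2J(w)\le\lambda_{\max}I$ for all $w$, with $\lambda_{\min}>0$.* ■

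**Assumption 2.** *For square-integrable, $\mathcal H_{i-1}$-measurable $z$,*

$$\mathbb E\{v_{k,i}(z)\mid\mathcal H_{i-1}\}=0,\qquad\mathbb E\|v_{k,i}(z)\|^2\le\alpha\,\mathbb E\|z\|^2+\sigma_v^2\tag{5}$$

*The vectors $v_{k,i}(0)$ have a common distribution with covariance $R_v$, and $\mathbb E\,v_{k,i}(0)v_{\ell,i}(0)^{\mathsf T}=0$ for $k\ne\ell$.* ■

This is the model of [1, eqs. (12), (15)–(18), (30)–(31)], with the common distribution inherited from $\mathcal X$. By induction, all iterates are square-integrable.

In its eq. (32), the paper [1] also replaces the noise at the iterates by the noise at $w^o$. We state a hypothesis that permits this step.

**Assumption 3.** *The noise is mean-square continuous at the optimizer: if $\mathbb E\|\tilde w_{k,i-1}\|^2\to0$, then $\mathbb E\|v_{k,i}-v_{k,i}(0)\|^2\to0$.* ■

Section 5 shows that this condition is automatic for convex differentiable losses with fresh samples. It also shows that, with no such condition, cooperation may bring no gain at all.

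## 3. MEAN-SQUARE CONVERGENCE

Both of our recursions will be summed by means of the following elementary fact.

**Lemma 1.** *Let $\gamma>1$. If the numbers $c_{ij}$, $1\le j\le i$, are bounded and tend to $c$ as $\min(j,i-j)\to\infty$, then*

$$\lim_{i\to\infty}\;i^{1-\gamma}\sum_{j=1}^ij^{\gamma-2}c_{ij}=\frac c{\gamma-1}\tag{6}$$

*Proof.* By comparison with an integral, the weights $i^{1-\gamma}j^{\gamma-2}$ sum to $1/(\gamma-1)+o(1)$. The largest weight is $\max(i^{1-\gamma},i^{-1})$, which tends to zero. For each $\epsilon>0$, the number of $j$ with $|c_{ij}-c|>\epsilon$ is bounded independently of $i$, so these terms contribute $o(1)$. ■

**Theorem 1 (Rate and negligible remainders).** *Let Assumptions 1–3 hold and let $\mu>(2\lambda_{\min})^{-1}$. Then, at every node,*

$$\mathbb E\|\tilde w_{k,i}\|^2=O(1/i)\tag{7}$$

*Moreover, if a measurable function $g$ satisfies $|g(z)|\le K\|z\|^2$ for all $z$, and $g(z)=o(\|z\|^2)$ as $z\to0$, then*

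$$\mathbb E|g(\tilde w_{k,i})|=o(1/i)\tag{8}$$

*Proof.* For $\delta\ge0$, let $f(z)\triangleq(\|z\|-\delta)_+^2$, where $t_+=\max(t,0)$. This convex function is the squared distance to the ball $\{\|z\|\le\delta\}$. If $\pi(y)$ is the point of that ball nearest to $y$, then

$$f(y+h)\le f(y)+2(y-\pi(y))^{\mathsf T}h+\|h\|^2\,\mathbb I\{\|y\|+\|h\|>\delta\}\tag{9}$$

Indeed, when the indicator is one, the right side equals $\|y+h-\pi(y)\|^2$. When it is zero, both sides vanish.

By (4),

$$\tilde w_{k,i}=\sum_\ell a_{\ell k}\big[T_i(\tilde w_{\ell,i-1})+\mu_iv_{\ell,i}\big],\qquad T_i(z)\triangleq z+\mu_i\nabla J(w^o-z)\tag{10}$$

Take $i$ so large that $\mu_i\lambda_{\max}\le1$, and put $\rho_i\triangleq1-\mu_i\lambda_{\min}\in[0,1]$. The map $T_i$ fixes the origin, and its Jacobian $I-\mu_i\nabla^2J$ has norm at most $\rho_i$. Hence $\|T_i(z)\|\le\rho_i\|z\|$, and therefore $f(T_i(z))\le\rho_i^2f(z)$.

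Let $F_i\triangleq\max_k\mathbb Ef(\tilde w_{k,i})$. Apply Jensen's inequality to (10), and then apply (9) to each bracket. The linear term has mean zero by (5), so

$$F_i\le\rho_i^2F_{i-1}+\mu_i^2\eta_i,\qquad\eta_i\triangleq\max_\ell\mathbb E\{\|v_{\ell,i}\|^2\,\mathbb I_{\mathcal E_{\ell,i}}\}\tag{11}$$

where $\mathcal E_{\ell,i}$ is the event $\|\tilde w_{\ell,i-1}\|+\mu_i\|v_{\ell,i}\|>\delta$.

Fix $\beta$ with $1<\beta<2\mu\lambda_{\min}$. For large $i$ we have $\rho_i^2+\alpha\mu_i^2\le1-\beta/i\le(1-1/i)^\beta$. When $\delta=0$, (5) also gives $\eta_i\le\alpha F_{i-1}+\sigma_v^2$. Thus, for large $i$,

$$F_i\le(1-1/i)^\beta F_{i-1}+\mu_i^2c_i,\qquad c_i\triangleq\begin{cases}\sigma_v^2,&\delta=0\\ \eta_i,&\delta>0\end{cases}$$

Multiplying by $i^\beta$ and telescoping, we obtain

$$iF_i\le O(i^{1-\beta})+\mu^2\,i^{1-\beta}\sum_{j=1}^ij^{\beta-2}c_j\tag{12}$$

*The case $\delta=0$.* The right side of (12) is bounded by Lemma 1. This proves (7).

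*The case $\delta>0$.* By (5), (7), and Markov's inequality, $\mathbb P(\mathcal E_{\ell,i})\to0$. Now

$$\mathbb E\{\|v_{\ell,i}\|^2\mathbb I_{\mathcal E_{\ell,i}}\}\le2\,\mathbb E\|v_{\ell,i}-v_{\ell,i}(0)\|^2+2\,\mathbb E\{\|v_{\ell,i}(0)\|^2\mathbb I_{\mathcal E_{\ell,i}}\}$$

The first term tends to zero by Assumption 3. So does the second, because $\|v_{\ell,i}(0)\|^2$ has a fixed distribution with finite mean. Hence $\eta_i\to0$, and (12) with Lemma 1 gives $F_i=o(1/i)$.

Finally, given $\epsilon>0$, choose $\delta>0$ such that $|g(z)|\le\epsilon\|z\|^2$ for $\|z\|\le2\delta$. For all other $z$ we have $\|z\|^2\le4f(z)$. Therefore

$$i\,\mathbb E|g(\tilde w_{k,i})|\le\epsilon\,i\,\mathbb E\|\tilde w_{k,i}\|^2+4K\,iF_i$$

Letting $i\to\infty$ and then $\epsilon\to0$ proves (8). ■

## 4. EXCESS-RISK EVALUATION

We keep the hypotheses of Theorem 1. Let $H\triangleq\nabla^2J(w^o)$ have orthonormal eigenvectors $\phi_m$ and eigenvalues $\lambda_m\ge\lambda_{\min}$. Put $\sigma_m^2\triangleq\phi_m^{\mathsf T}R_v\phi_m$, so that $\sum_m\sigma_m^2=\mathsf{Tr}(R_v)$.

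### 4.1. Asymptotic Variance Relation

Introduce the Taylor remainders

$$b(z)\triangleq\nabla J(w^o-z)+Hz,\qquad q(z)\triangleq J(w^o-z)-J(w^o)-\tfrac12z^{\mathsf T}Hz$$

Assumption 1 gives $\|b(z)\|\le\lambda_{\max}\|z\|$ and $b(z)=o(\|z\|)$. Since $\nabla q=-b$ and $q(0)=0$, estimate (8) applies both to $g=q$ and to $g=\|b\|^2$. The first choice yields

$$\mathrm{ER}_k(i)=\frac12\sum_{m=1}^M\lambda_m\,\mathbb E(\phi_m^{\mathsf T}\tilde w_{k,i})^2+o(1/i)\tag{13}$$

Fix $m$. Let $u_i,d_i,n_i\in\mathbb R^N$ have $k$-th entries $\phi_m^{\mathsf T}\tilde w_{k,i}$, $\phi_m^{\mathsf T}b(\tilde w_{k,i})$, and $\phi_m^{\mathsf T}v_{k,i}$, respectively. Projecting (10) onto $\phi_m$ gives

$$u_i=A^{\mathsf T}y_i,\qquad y_i\triangleq(1-\mu_i\lambda_m)u_{i-1}+\mu_id_{i-1}+\mu_in_i\tag{14}$$

From (7), from (8), and from Assumptions 2–3, in that order,

$$\mathbb E\|u_i\|^2=O(1/i),\qquad\mathbb E\|d_i\|^2=o(1/i),\qquad\mathbb E\,n_in_i^{\mathsf T}\to\sigma_m^2I\tag{15}$$

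Let $C_i\triangleq\mathbb E\,u_iu_i^{\mathsf T}$ and $\gamma\triangleq2\mu\lambda_m>1$, and expand $\mathbb E\,y_iy_i^{\mathsf T}$. The cross terms containing $n_i$ vanish by (5). The remaining terms containing $d_{i-1}$ are $o(i^{-2})$, by (15) and the Cauchy–Schwarz inequality. Also, $(1-\mu_i\lambda_m)^2=(1-1/i)^\gamma+O(i^{-2})$ and $C_{i-1}\to0$. Consequently, the matrices $\Sigma_i$ defined for all $i\ge1$ by

$$\mathbb E\,y_iy_i^{\mathsf T}=(1-1/i)^\gamma C_{i-1}+\mu_i^2\Sigma_i$$

converge to $\sigma_m^2I$. Multiplying by $i^\gamma$ and using (14), we arrive at

$$\boxed{\;i^\gamma C_i=A^{\mathsf T}\big[(i-1)^\gamma C_{i-1}+\mu^2i^{\gamma-2}\Sigma_i\big]A,\qquad\Sigma_i\to\sigma_m^2I\;}\tag{16}$$

### 4.2. Performance Gain from Cooperation

Now let $A$ be primitive, that is, let some power of $A$ have only positive entries. The convergence theorem for such matrices [11, Thm. 8.5.1] states that

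$$A^n\to r\mathbb 1^{\mathsf T}\tag{17}$$

where $r$ is the unique vector with $Ar=r$ and $\mathbb 1^{\mathsf T}r=1$. No rate of convergence is needed.

**Theorem 2.** *Let Assumptions 1–3 hold, let $A$ be left-stochastic and primitive, and let $\mu>(2\lambda_{\min})^{-1}$. Then, at every node $k$,*

$$\lim_{i\to\infty}i\,\mathrm{ER}_k(i)=\frac{\mu\|r\|^2}4\sum_{m=1}^M\frac{2\mu\lambda_m}{2\mu\lambda_m-1}\,\sigma_m^2\tag{18}$$

*In particular, there is a number $\kappa$, independent of $A$, $N$, and $k$, such that*

$$\mathrm{ER}_k(i)=\kappa\,\frac{\mu\,\mathsf{Tr}(R_v)}{4i}\,\|r\|^2+o(1/i),\qquad1\le\kappa\le1+\frac1{2\mu\lambda_{\min}-1}\tag{19}$$

*The limit (18) is smallest when $A$ is doubly-stochastic, and then*

$$\mathrm{ER}_k(i)=\kappa\,\frac{\mu\,\mathsf{Tr}(R_v)}{4Ni}+o(1/i)\tag{20}$$

*Proof.* Appendix A obtains the result by iterating (16). ■

The theorem also covers the two reference strategies. A learner working alone is the case $N=1$. Centralized processing is the case $A=\mathbb 1\mathbb 1^{\mathsf T}/N$ with a common initial vector. Table 1 lists the results. Since $\kappa$ is the same in all three columns, the $N$-fold gain and the match with centralized processing are asymptotically exact for every admissible $\mu$.

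**Table 1.** The limit of $i\,\mathrm{ER}_k(i)$.

| No cooperation | Centralized | Doubly-stochastic diffusion |
|:-:|:-:|:-:|
| $\kappa\mu\mathsf{Tr}(R_v)/4$ | $\kappa\mu\mathsf{Tr}(R_v)/(4N)$ | $\kappa\mu\mathsf{Tr}(R_v)/(4N)$ |

## 5. EXAMPLES

The following examples explain the form of Theorem 2 and are not used in its proof. In the first two, $M=1$, $J(w)=w^2/2$, and $\mu=\lambda_{\min}=1$.

**The factor $\kappa$ is necessary.** Let the $v_{k,i}$ be independent standard Gaussian variables that do not depend on the iterates. Solving (4) gives

$$\mathrm{ER}_k(i)=\frac1{2i^2}\sum_{n=1}^i\|A^ne_k\|^2=\frac{\|r\|^2}{2i}+o(1/i)$$

where $e_k$ is the $k$-th coordinate vector. This is twice the value in (3). Thus (3) cannot be read as an asymptotic equivalence, and the upper bound on $\kappa$ in (19) is attained.

**Assumption 3 cannot be dropped.** Let $v_{k,i}(z)=\xi_i\,\mathbb I\{z\ne0\}$, where the $\xi_i$ are independent standard Gaussian variables shared by all nodes, and let $w_{k,0}=1$. Assumptions 1–2 hold with $R_v=0$. Almost surely, $w_{k,i}=-(\xi_1+\dots+\xi_i)/i\ne0$ for all $k$ and all $i\ge1$. Hence $\mathrm{ER}_k(i)=1/(2i)$ for every $N$, and both (3) and the $N$-fold gain fail.

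**Convex losses satisfy Assumption 3.** Suppose that Assumptions 1–2 hold and that node $k$ uses the gradient $\nabla Q(w,x_{k,i})$, with $x_{k,i}$ independent of the past. Suppose also that $Q$ is convex and differentiable in $w$, as is the logistic loss simulated in [1].

For $\|w-w^o\|_\infty\le1$, let $s\in\{\pm1\}^M$ be a sign vector of $\nabla Q(w,x)$ and put $p=w^o+2s$. Monotonicity of the gradient gives

$$\|\nabla Q(w,x)\|_1\le\nabla Q(w,x)^{\mathsf T}(p-w)\le\nabla Q(p,x)^{\mathsf T}(p-w)\le3\|\nabla Q(p,x)\|_1$$

There are only $2^M$ possible points $p$, and the gradient at each is square-integrable by (5). The gradient of a differentiable convex function is continuous, so dominated convergence shows that $D(z)\triangleq\mathbb E\|v_{k,i}(z)-v_{k,i}(0)\|^2\to0$ as $z\to0$. Together with (5), this gives $D(z)\le\epsilon+K_\epsilon\|z\|^2$ for every $\epsilon>0$. Assumption 3 follows by conditioning on $\tilde w_{k,i-1}$.

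**The noise conditions of [2] also suffice.** Assumption 3 was used only to obtain $\eta_i\to0$ and the last limit in (15). In its place, [2] assumes that $\mathbb E\{\|v_{k,i}(z)\|^4\mid\mathcal H_{i-1}\}\le\alpha_4\|z\|^4+\tau^4$, and that the joint conditional covariance of the noises is Hölder continuous at the optimizer. The conditional Cauchy–Schwarz inequality then gives

$$\mathbb E\{\|v_{\ell,i}\|^2\mathbb I_{\mathcal E_{\ell,i}}\}\le\sqrt{\alpha_4}\;\mathbb E\|\tilde w_{\ell,i-1}\|^2+\tau^2\,\mathbb P(\mathcal E_{\ell,i})^{1/2}\to0$$

Moreover, the conditional covariance differs from its value at the optimizer by at most $\epsilon+K_\epsilon\sum_k\|\tilde w_{k,i-1}\|^2$, so (7) gives the last limit in (15). Theorem 2 therefore holds under these conditions as well.

## 6. CONCLUSION

The excess-risk of diffusion learning follows from two recursions. The scalar inequality (11) shows that the error has mean square $O(1/i)$ and that the Taylor remainders are negligible. The matrix identity (16) shows that, at node $k$, the variance of noise that has been combined $n$ times is scaled by $\|A^ne_k\|^2$. This factor tends to $\|r\|^2$, which accounts for the gain from cooperation.

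## A. PROOF OF THEOREM 2

Fix $m$ and iterate (16) down to time $1$, where the term containing $C_0$ vanishes. With $p_n\triangleq A^ne_k$, the $(k,k)$ entry of the result gives

$$i\,\mathbb E(\phi_m^{\mathsf T}\tilde w_{k,i})^2=\mu^2\,i^{1-\gamma}\sum_{j=1}^ij^{\gamma-2}\;p_{i-j+1}^{\mathsf T}\Sigma_j\,p_{i-j+1}\tag{21}$$

We have $\Sigma_j\to\sigma_m^2I$ by (16) and $p_n\to r$ by (17). Lemma 1 therefore applies with $c=\sigma_m^2\|r\|^2$, and

$$\lim_{i\to\infty}i\,\mathbb E(\phi_m^{\mathsf T}\tilde w_{k,i})^2=\frac{\mu^2\sigma_m^2\|r\|^2}{2\mu\lambda_m-1}$$

Substitution into (13) proves (18).

Let $\kappa$ be the average of the numbers $2\mu\lambda_m/(2\mu\lambda_m-1)$ with weights $\sigma_m^2/\mathsf{Tr}(R_v)$, and let $\kappa=1$ if $R_v=0$. Each of these numbers lies between $1$ and $1+1/(2\mu\lambda_{\min}-1)$, which proves (19).

Finally, $\mathbb 1^{\mathsf T}r=1$ implies

$$\|r\|^2=\frac1N+\Big\|r-\frac1N\mathbb 1\Big\|^2$$

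The minimum $1/N$ is attained exactly when $r=\mathbb 1/N$, that is, when $A\mathbb 1=\mathbb 1$. This proves the optimality of doubly-stochastic matrices and (20). ■
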